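# LEVELPROBE: MINIMAX RECOVERY OF MGDA DIRECTIONS FROM FURTHER GRAM ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiple gradient descent (MGDA) minimizes the quadratic form of a gradient Gram matrix over the simplex. A few Gram-vector products confine the optimum to an interval, and the main theorem of ParetoTrace identifies its width as the minimax regret of stopping at once. We determine the minimax regret of continuing. Without a prior, at every sketch, it equals the same width until the last unobserved dimension is queried. Certifying $M$ objectives therefore takes exactly $M$ products in the worst case, even with randomization. If the unobserved eigenvalues are bounded by $s_1\ge s_2\ge\cdots$, the minimax number of products for regret $\varepsilon$ has order $\min_j\{j+(s_j/\varepsilon)^{1/3}\}$. One deterministic policy, LevelProbe, attains this for every spectrum without knowing it. Under a trace budget $\tau$, the minimax regret after $k$ products is $\Theta(\tau/k^4)$, with no logarithms and no dependence on $M$. If the products must be issued in $r$ batches, it is $\widetilde\Theta(\tau/(k^2r^2))$ for randomized policies, but $\Theta(\tau/r^4)$ for deterministic ones in high dimension.

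## 1 INTRODUCTION

A model trained on several objectives needs an update that harms none of them. MGDA (Désidéri, 2012) takes the shortest vector in the convex hull of the task gradients. With $G=[g_1,\dots,g_M]$ and $\Delta_M$ the probability simplex, its weights solve

$$q_K^\star=\min_{\lambda\in\Delta_M}q_K(\lambda),\qquad q_K(\lambda)=\lambda^\top K\lambda,\qquad K=G^\top G. \tag{1}$$

When $K$ is too expensive to form, one can still compute products $Kv$. Theorem 1 of ParetoTrace (Anonymous, 2026) shows that a set of such products brackets $q_K^\star$ between two computable numbers, $L_{\rm sk}$ and $U_{\rm sk}$. Their difference is the least worst-case regret of any weighting.

That theorem treats the observations as final, and its authors leave three matters open. They give no bound for policies that may fail with some probability (their Appendix A.5.2). They do not determine the minimax number of products (A.5.3). And they ask for a policy that closes the interval in few passes over the model (B.5, C.8). We address all three by asking what regret is achievable when $k$ more products may be bought in $r$ passes.

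**Contributions.**

- **An exact value at every sketch and horizon.** The width $U_{\rm sk}-L_{\rm sk}$ remains the minimax regret until the sketch can be completed (Theorem 1). ParetoTrace's minimax formulas are the case $k=0$.
- **The minimax count for every spectrum.** A deterministic upper bound and a randomized lower bound agree up to an absolute constant (Theorem 2). The upper bound replaces the largest eigenvalue in the $k^{-3}$ rate of Ouyang (2026) by an eigenvalue of index proportional to $k$.
- **The tradeoff between passes and products.** We determine it up to logarithms for randomized policies and up to constants for deterministic ones (Theorem 3).

Table 1: Minimax regret after $k$ further products in $r$ passes, with $d$ dimensions unobserved. The first two rows hold at every sketch. The others are worst cases over sketches, in the ranges of Corollary 2.

| Prior on the residual | Policy | Minimax regret | Source |
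|---|---|---|---|
| none | $k=0$ | $U_{\rm sk}-L_{\rm sk}$ | Anonymous (2026) |
| none | deterministic, any $k<d$ | $U_{\rm sk}-L_{\rm sk}$ | Theorem 1 |
| trace $\le\tau$ | deterministic or randomized, $r=k$ | $\Theta(\tau/k^4)$ | Theorem 2 |
| trace $\le\tau$ | randomized, $r$ passes | $\widetilde\Theta(\tau/(k^2r^2))$ | Theorem 3 |
| trace $\le\tau$ | deterministic, $r$ passes | $\Theta(\tau/r^4)$ | Theorems 2 and 3 |

## 2 BACKGROUND

We use ParetoTrace's terminology. An *action* returns $Kv$ for a chosen $v\in\mathbb R^M$. A *sketch* is a pair $(\Omega,Y)$ with $Y=K\Omega$, and it may be empty. Put $\mathcal S=\operatorname{range}\Omega$ and $d=M-\dim\mathcal S$, and let $\Pi$ project onto $\mathcal S^\perp$. Define

$$K_{\rm sk}=Y(\Omega^\top Y)^\dagger Y^\top,\qquad L_{\rm sk}=\min_{\Delta_M}q_{K_{\rm sk}},\qquad U_{\rm sk}=\min_{\Delta_M\cap\mathcal S}q_{K_{\rm sk}},$$

where an empty minimum is $+\infty$. The *width* is $U_{\rm sk}-L_{\rm sk}$. The *regret* of $\lambda$ at a Gram $H$ is $q_H(\lambda)-q_H^\star$.

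**Fact 1** (Anonymous, 2026, Theorem 1)**.** *The positive semidefinite matrices compatible with the sketch are*

$$\mathcal V=\{K_{\rm sk}+B:\ B\succeq0,\ B\Omega=0\}.$$

*If $\Delta_M\cap\mathcal S\ne\varnothing$, the minimax regret over $\mathcal V$ is $U_{\rm sk}-L_{\rm sk}$, and a minimizer defining $U_{\rm sk}$ attains it. If also $L_{\rm sk}>0$, the minimax value of $q_H(\lambda)/q_H^\star$ is $U_{\rm sk}/L_{\rm sk}$.*

A *policy* starts from a sketch, takes further actions, and returns a weighting in $\Delta_M$. A *pass* is a batch of actions chosen before any of their responses is seen. Responses are exact, and only actions and passes are charged.

Primes mark the quantities of the enlarged sketch. We call $B=K-K_{\rm sk}$ the *initial residual* and $R=K-K'_{\rm sk}$ the *current residual*. Fact 1 gives

$$0\preceq R\preceq B,\qquad Rv=0\ \text{ for all }v\in\mathcal S'. \tag{2}$$

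As actions accumulate, $K'_{\rm sk}$ and $L'_{\rm sk}$ never decrease, and $U'_{\rm sk}=\min_{\Delta_M\cap\mathcal S'}q_K$ never increases.

Write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for eigenvalues. An *envelope* is a sequence $s_1\ge\dots\ge s_M\ge s_{M+1}=0$. The class $\mathcal V_s$ consists of the members of $\mathcal V$ whose residual has $\sigma_j(B)\le s_j$ for every $j$. Unmarked norms are Euclidean or spectral, and $\|x\|_A^2=x^\top Ax$.

## 3 RELATED WORK

**Quadratics in $\ell_1$ geometry.** The closest algorithm is that of Ouyang (2026). It minimizes a convex quadratic over the $\ell_1$ ball to error $O(L/k^3)$, given a bound $L$ on the largest eigenvalue. It uses the shorted completion, a Huber penalty, and column queries at large coordinates. We borrow that penalty and its count of column queries. Applied directly to a trace budget, the bound is $O(\tau/k^3)$. Randomized deflation (Halko et al., 2011) is a natural way to gain another factor of $k$. Theorem 2 gains it deterministically, adapts to the whole spectrum without being given a bound, and proves optimality.

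**Matrix games.** The square root of (1) is the value of a ball–simplex game. Karmarkar et al. (2026a) solve such games with $\widetilde O(\varepsilon^{-2/3})$ products, charging unproductive steps to progress in learning the matrix. Kornowski & Shamir (2024) and Wu & Fang (2026) give deterministic and randomized lower bounds. Karmarkar et al. (2026b) use subspace embeddings to obtain parallel algorithms. These works bound each $\|g_i\|$ and multiply by $G$ and $G^\top$ separately. Our policies see only $K$, and our classes are spectral.

**Lower bounds and continuation.** Braverman et al. (2020) showed that adaptive products with a Wishart matrix leave a smaller Wishart matrix unobserved. Our randomized lower bounds rest on this idea. Dereziński et al. (2026) give lower bounds for linear systems. Hallak (2026) finds the exact value of continuing from an arbitrary history in unconstrained smooth convex minimization. Theorem 1 answers the analogous question for Gram sketches.

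**What is classical here.** We use level sets as in Lemaréchal et al. (1995) and Lan (2015), and a hidden chain as in Nemirovsky (1992). The batched policy uses Maurey's nets (Pisier, 1981), selection from imprecise comparisons (Ajtai et al., 2016), and a dual-averaging form of the contracting proximal method (Doikov & Nesterov, 2020). Its new ingredient is Lemma 5, which estimates the residual seminorm on the whole $\ell_1$ ball from one pass of Gram actions.

## 4 WHAT FURTHER ACTIONS DETERMINE

### 4.1 Without a prior, the width survives until the last action

A single distribution of compatible Grams holds both endpoints in place against all policies.

**Theorem 1** (Minimax recovery with further actions)**.** *Fix any sketch with $d\ge1$, real numbers $\ell>L_{\rm sk}$ and $u<U_{\rm sk}$, and $\delta\in(0,1)$. There is a random $H\in\mathcal V$ such that every randomized policy taking at most $d-1$ actions ends with*

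$$L'_{\rm sk}\le q_H^\star<\ell\qquad\text{and}\qquad U'_{\rm sk}\ge u \tag{3}$$

*with probability at least $1-\delta$. If $\Delta_M\cap\mathcal S\neq\varnothing$, this has two consequences.*

*(a) Over deterministic policies with at most $k$ actions and output $\hat\lambda$,*

$$\inf_{\text{policy}}\ \sup_{H\in\mathcal V}\big(q_H(\hat\lambda)-q_H^\star\big)=\begin{cases}U_{\rm sk}-L_{\rm sk},&k<d,\\ 0,&k\ge d.\end{cases}$$

*When $L_{\rm sk}>0$, the corresponding relative factors are $U_{\rm sk}/L_{\rm sk}$ and $1$.*

*(b) For every randomized policy with at most $d-2$ actions and every $\eta<U_{\rm sk}-L_{\rm sk}$,*

$$\inf_{H\in\mathcal V}\Pr\big[q_H(\hat\lambda)-q_H^\star\le\eta\big]=0.$$

The proof is in Appendix A.2. The empty sketch has $d=M$, $L_{\rm sk}=0$ and $U_{\rm sk}=\infty$. Taking $\ell=1$ and $u=2+\varepsilon$ there settles the minimax count.

**Corollary 1** (The count without a prior)**.** *Fix $\varepsilon,\delta>0$ and a randomized policy that takes at most $M-1$ actions from the empty sketch. At some Gram, with probability at least $1-\delta$, it meets neither $U'_{\rm sk}-L'_{\rm sk}\le\varepsilon$ nor $U'_{\rm sk}\le(1+\varepsilon)L'_{\rm sk}$. Any $M$ linearly independent actions meet both.*

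### 4.2 The residual spectrum sets the number of actions

Guaranteed progress therefore requires a restriction on the residual. For an envelope $s$, put

$$T(s,\varepsilon)=\min_{1\le j\le M+1}\Big\{j+(s_j/\varepsilon)^{1/3}\Big\}.$$

**Theorem 2** (Minimax count under an envelope)**.**

*(a) From any sketch, and for all $\varepsilon>0$ simultaneously, Algorithm 1 reaches width at most $\varepsilon$ within $2000\,T(\sigma(B),\varepsilon)$ actions.*

*(b) Let $s$ be any envelope and let $1\le k\le10^{-4}\,T(s,\varepsilon)$. There are a one-action sketch and a random $H\in\mathcal V_s$ such that every randomized policy with $k$ further actions has regret above $\varepsilon$ with probability at least $3/4$. If $\varepsilon\le s_1/(8M)$, the eigenvalues of $H$ itself obey the envelope.*

The proofs are in Appendices A.3 and A.4. Part (a) delivers a certificate, while part (b) applies even to uncertified answers. On these classes, certification thus costs only a constant factor more than accuracy.

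Since $B\preceq K$, the last sentence of (b) also determines the count from the empty sketch when the envelope constrains $K$. Some condition of this kind is necessary, because for $\varepsilon\ge s_1/M$ the uniform query alone certifies.

### 4.3 Batching saves passes only with randomness

ParetoTrace measures one pass at 126 to 166 times the marginal cost of a coordinate column. This motivates counting the two resources separately.

**Theorem 3** (Passes against actions)**.** *Let $s$ be an envelope, $1\le r\le k$, and $\varepsilon>0$.*

*(a) Suppose $M\ge20k$ and $\varepsilon\le10^{-11}s_{10k}/(kr^2)$. There are a one-action sketch and a random $H\in\mathcal V_s$ such that every randomized policy with $k$ actions in $r$ passes has regret above $\varepsilon$ with probability at least $3/4$.*

*(b) Let $2\le j\le M$ and $1\le N\le M$. Given $j$, $s_j$ and $N$, a randomized policy takes $O(j\log^2M+N\log M)$ actions in $O(N\log M)$ passes. From any sketch and at any $K\in\mathcal V_s$, with probability at least $0.9$, it reaches width*

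$$O\!\left(\frac{s_j\log^3M}{jN^2}\right).$$

*(c) Suppose $M\ge128kr$ and $\varepsilon\le s_{r+1}/(12r)^3$. There is a one-action sketch from which every deterministic policy with $k$ actions in $r$ passes has regret above $\varepsilon$ at some $H\in\mathcal V_s$.*

The proofs are in Appendices A.4 and A.5. The prior that ParetoTrace measures is the residual trace, and for it the bounds simplify.

**Corollary 2** (Trace budget)**.** *Consider the least regret guaranteed with probability $3/4$ from every sketch whenever $\operatorname{tr}B\le\tau$. There are absolute constants $c,C>0$ such that, for $1\le r\le k\le M/20$, it lies*

1. *between $c\tau/k^4$ and $C\tau/k^4$, for deterministic or randomized policies with $k$ sequential actions;*
2. *between $c\tau/(kr)^2$ and $C\tau\log^9M/(kr)^2$, for randomized policies with $k\ge C\log^2M$ actions in $r\ge C\log M$ passes;*
3. *between $c\tau/r^4$ and $C\tau/r^4$, for deterministic policies with $k$ actions in $r$ passes, when $M\ge128kr$.*

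*Each upper bound also holds for the width.*

Up to logarithms, a randomized policy can trade passes for actions at a fixed product $kr$. In the range of item 3, a deterministic policy gains at most a constant factor from batching.

## 5 LEVELPROBE

To *probe* a vector $x$, query it and compute $w=Rx/\sqrt{x^\top Rx}$, where $R$ is the residual before the query. Then query $w$. If $x^\top Rx=0$, set $w=0$. The second query is what limits the effect of large eigenvalues.

For $\theta>0$ and a set $I$ of coordinates, define the convex differentiable penalty

$$\Phi_I(x)=2\theta+\sum_{i\notin I}\big[(\theta-x_i)_+^2-\theta^2\big]. \tag{4}$$

On the simplex this is a multiple of Ouyang's penalty.

**Algorithm 1** LevelProbe. It takes no spectral bound, target or horizon.

1. Probe a minimizer of $q_{K'_{\rm sk}}$ over $\Delta_M$.
2. Set $g=U'_{\rm sk}-L'_{\rm sk}$ and $\ell=(L'_{\rm sk}+U'_{\rm sk})/2$. Stop if $g=0$.
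3. Run Attempt$(\ell,N)$ for $N=1,2,4,\dots$ until the width is at most $3g/4$. Return to line 1.

*Attempt$(\ell,N)$.* Set $\theta=1/N$ and $I=\varnothing$. Repeat the following until $N$ probes have been made.

- Form $\mathcal C=\{x\in\Delta_M:q_{K'_{\rm sk}}(x)\le\ell\}$. If it is empty, end the attempt.
- Choose $x$ minimizing $\Phi_I$ over $\mathcal C$.
- If $x_i\ge\theta$ for some $i\notin I$, query $e_i$ and add $i$ to $I$. Otherwise probe $x$.

The current answer is always a minimizer defining $U'_{\rm sk}$.

**Beyond Gram objectives.** The proof is unchanged if a known linear term is added to the objective and to every model. Writing the $\ell_1$ ball as the image of a simplex under $[\,I,-I\,]$ only doubles the nonzero eigenvalues of the Hessian $Q$. Ouyang's problem can therefore be solved to error $O(\sigma_{\lceil ck\rceil}(Q)/k^3)$ with $k\ge C$ products.

## 6 CONCLUSION AND LIMITATIONS

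Without a prior, the width of a sketch is the minimax regret of every continuation that stops short of the full Gram. With a spectral prior, the cost of reducing it has order $T(s,\varepsilon)$.

Theorem 1 is exact at every sketch. The lower bounds in Theorems 2 and 3 concern particular sketches, and others can be easier. We assume exact responses, have not optimized constants, and report no experiments. LevelProbe solves a convex program at each step. The policy of Theorem 3(b) uses exponential arithmetic, so it is an information bound. Making it efficient and removing its logarithms remain open.

## A PROOFS AND SUPPORTING THEORY

### A.1 The residual of a Wishart matrix

Let $\mathsf W_n(\nu)$ denote the law of $XX^\top$ for a standard Gaussian $X\in\mathbb R^{n\times\nu}$. The next lemma is a rectangular block form of the observation of Braverman et al. (2020).

**Lemma 1.** *Partition $W\sim\mathsf W_n(\nu)$ with a leading block of size $b\le\nu$. Then $W_{11}\sim\mathsf W_b(\nu)$, the matrix $W_{21}W_{11}^{-1/2}$ is standard Gaussian, and $W_{22}-W_{21}W_{11}^{-1}W_{12}\sim\mathsf W_{n-b}(\nu-b)$. These three are independent.*

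*Consequently, suppose adaptive queries to $W$ span $t\le\nu$ dimensions. Conditionally on the history, the residual on their orthogonal complement has law $\mathsf W_{n-t}(\nu-t)$.*

*Proof.* Split the rows of $X$ into $X_1$ and $X_2$, and condition on $X_1$. The matrix $Q=X_1^\top W_{11}^{-1/2}$ has orthonormal columns. The second and third matrices are $X_2Q$ and $X_2(I-QQ^\top)X_2^\top$. They are independent and have the stated laws for every value of $X_1$.

For the consequence, fix the policy's random seed and induct on passes. A pass reveals the current residual on a subspace determined by the history. By rotation invariance, we may take that subspace as the leading block. The next residual is its Schur complement. □

### A.2 Proof of Theorem 1

If $d=1$, no action is allowed and $H=K_{\rm sk}$ gives (3). Let $d\ge2$. Draw $W\sim\mathsf W_d(d-1)$ on $\mathcal S^\perp$, extend it by zero on $\mathcal S$, and put $H=K_{\rm sk}+tW$. We choose $t>0$ last.

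*The optimum can stay low.* The set

$$\{c\mu:\ c>0,\ \mu\in\Delta_M,\ \mu>0,\ q_{K_{\rm sk}}(\mu)<\ell\}$$

is nonempty and open in $\mathbb R^M$, so its image under $\Pi$ is open in $\mathcal S^\perp$. The kernel of $W$ in $\mathcal S^\perp$ is a uniformly random line. The event $\mathcal E$ that this line meets the image has some probability $p>0$. On $\mathcal E$, some $\mu\in\Delta_M$ has $W\mu=0$ and $q_{K_{\rm sk}}(\mu)<\ell$. Hence $q_H^\star<\ell$ for every $t$.

*The queried span stays curved.* An action on $H$ is simulated by one product with $W$. Project the queries onto $\mathcal S^\perp$, orthonormalize them, and pad them to $d-1$ vectors with span $V$.

By Lemma 1, the Cholesky pivots of the compression $W_V$ are independent with laws $\chi^2_{d-1},\dots,\chi^2_1$. Thus $\det W_V$ is almost surely positive, and its law depends on neither the policy nor $t$. The least eigenvalue of $W_V$ is at least $\det W_V/\|W\|^{d-2}$. A union bound therefore gives $c_0>0$, independent of the policy and of $t$, such that

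$$\Pr[W_V\succeq c_0I]\ge1-\delta p.$$

Conditionally on $\mathcal E$, this event has probability at least $1-\delta$.

On this event, every $\lambda\in\mathcal S'$ satisfies $q_H(\lambda)\ge q_{K_{\rm sk}}(\lambda)+tc_0\|\Pi\lambda\|^2$. By compactness, the minimum of the right side over $\Delta_M$ tends to $U_{\rm sk}$ as $t\to\infty$. Choose $t$ so that it is at least $u$. The law of $H$ conditioned on $\mathcal E$ satisfies (3).

*Part (a).* For a deterministic policy with $k<d$, some $H$ satisfies (3). All Grams compatible with the resulting sketch produce the same output. By Fact 1, its worst regret is at least $u-\ell$. Its worst relative factor is at least $u/\ell$ when $L_{\rm sk}>0$. Let $u\uparrow U_{\rm sk}$ and $\ell\downarrow L_{\rm sk}$. Stopping at once attains these values, and $d$ actions identify the Gram.

*Part (b).* Choose $u,\ell$ with $u-\ell>\eta$, and treat the output as one more query. Under (3), $q_H(\hat\lambda)\ge U'_{\rm sk}\ge u$, so the regret exceeds $\eta$. By averaging, some fixed $H$ has success probability at most $\delta$, and $\delta$ is arbitrary. □

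### A.3 Proof of Theorem 2(a)

Fix $j$ and put $\sigma=\sigma_j(B)$. The vector $w$ of a probe satisfies

$$ww^\top\preceq R\preceq B,\qquad x^\top Rx=\langle w,x\rangle^2,\qquad w\perp\text{all queries preceding the probe}. \tag{5}$$

The first relation is Cauchy–Schwarz, and the last follows from (2). Call a probe *large* if $\|w\|^2>2\sigma$.

**Lemma 2.** *A whole run contains at most $2(j-1)$ large probes.*

*Proof.* Let $P$ project onto $j-1$ leading eigenvectors of $B$. By (5), $\|(I-P)w\|^2\le\sigma$, so a large probe has $\|Pw\|^2>\|w\|^2/2$. Each $w$ is queried, so the vectors of different probes are orthogonal. Summing over large probes gives $\sum\|Pw\|^2/\|w\|^2\le\operatorname{tr}P=j-1$. □

**Lemma 3.** *Attempt$(\ell,N)$ takes at most $4N$ actions. If at most $N/2$ of its probes are large, it ends with $L'_{\rm sk}>\ell$ or with $U'_{\rm sk}\le\ell+256\sigma/N^3$.*

*Proof.* Each summand in (4) lies in $[-2\theta x_i,0]$, so $0\le\Phi_I\le2\theta$ on $\Delta_M$. As $\mathcal C$ shrinks and $I$ grows, $\min_{\mathcal C}\Phi_I$ never decreases.

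*Coordinate queries.* If $x_i\ge\theta$, then $\Phi_{I\cup\{i\}}$ and $\Phi_I$ have the same gradient at $x$. So $x$ also minimizes $\Phi_{I\cup\{i\}}$ over the old set $\mathcal C$, with a value larger by $\theta^2$. There are thus at most $2/\theta=2N$ coordinate queries. The probes take at most $2N$ more actions.

*Movement.* If $\mathcal C$ becomes empty, then $L'_{\rm sk}>\ell$. Otherwise let $x_1,\dots,x_N$ be the probed points and $I_t$ the coordinate set at probe $t$. Put $m_t=\Phi_{I_t}(x_t)$, $x_0=0$, $m_0=0$, and

$$\delta_t^2=\sum_{i\notin I_t}(x_{t,i}-x_{t-1,i})^2.$$

We claim that $\delta_t^2\le m_t-m_{t-1}$. For $t=1$,

$$m_1=2\theta\Big(1-\sum_{i\notin I_1}x_{1,i}\Big)+\delta_1^2\ge\delta_1^2.$$

For $t\ge2$, the point $x_t$ lies in the convex set over which $x_{t-1}$ minimized $\Phi_{I_{t-1}}$. Outside $I_t$, both points have coordinates below $\theta$, where the summands of (4) are quadratic. First-order optimality and convexity of the other summands give

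$$m_t\ge\Phi_{I_{t-1}}(x_t)\ge m_{t-1}+\delta_t^2.$$

Hence $\sum_t\delta_t^2\le2/N$.

*Progress.* By (5), $w_t$ is orthogonal to $x_{t-1}$ and to $e_i$ for $i\in I_t$. Therefore

$$c_t:=\langle w_t,x_t\rangle^2\le\|w_t\|^2\delta_t^2.$$

Fewer than $N/4$ probes have $\delta_t^2>8/N^2$, and at most $N/2$ are large. More than $N/4$ probes thus have $c_t\le\bar c:=16\sigma/N^2$. Call them good.

Let $\lambda$ attain the upper endpoint $U$ just before a good probe. Then $R\lambda=0$, and for $\gamma\in[0,1]$ convexity of the current model gives

$$q_K\big((1-\gamma)\lambda+\gamma x_t\big)\le(1-\gamma)U+\gamma\ell+\gamma^2\bar c.$$

After the probe, this point lies in the queried span. Take $\gamma=2/(i+1)$ at the $i$th good probe. Induction gives $U'_{\rm sk}-\ell\le4\bar c/(i+1)$. Since $i$ eventually exceeds $N/4$, the bound follows. □

Call one execution of lines 1–3 a *phase*, and let $b$ count its large probes. If an attempt leaves the width above $3g/4$, Lemma 3 shows that $N<(1024\sigma/g)^{1/3}$ or $N<2b$. Because $N$ doubles, the phase takes at most

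$$6+162(\sigma/g)^{1/3}+32b$$

actions.

The opening probe is made at a minimizer $\mu$ of the lower program, so $g\le\langle w,\mu\rangle^2\le\|w\|^2$. Hence either $b\ge1$ or $g\le2\sigma$. In both cases the phase takes at most $170(\sigma/g)^{1/3}+38b$ actions.

Each value of $g$ is at most $3/4$ of its predecessor, and $\sum_{i\ge0}(3/4)^{i/3}<11$. Sum over the phases with $g>\varepsilon$, apply Lemma 2, and add the next opening probe. The total is at most

$$1870(\sigma/\varepsilon)^{1/3}+76(j-1)+2.$$

The algorithm does not depend on $j$, so we may minimize over $j$. □

### A.4 Proofs of Theorems 2(b), 3(a) and 3(c)

All three lower bounds use one embedding. Let $M\ge2n$ and $D=[\,I_n,-I_n,0\,]\in\mathbb R^{n\times M}$. Then $D\Delta_M$ is the $\ell_1$ unit ball, and $D\mathbf 1=0$. Given an $n\times n$ matrix $W\succeq0$ and numbers $\rho,\Gamma>0$, put

$$a=\sqrt{3\varepsilon}\,\big(\mathbf 1-D^\top e_1/\rho\big),\qquad H=aa^\top+\frac{3\varepsilon\Gamma}{\rho^2}D^\top WD. \tag{6}$$

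The uniform query has a response independent of $W$ and gives $K_{\rm sk}=aa^\top$. This is our one-action sketch. The residual has the rank of $W$ and norm $6\varepsilon\Gamma\|W\|/\rho^2$. Each further action is simulated by one product with $W$.

**Lemma 4.** *Suppose some $x\in\ker W$ has $\|x\|_1\le1$ and $x_1=\rho$. Suppose also that $\hat x=D\hat\lambda$ satisfies $\hat x_1^2\le\Gamma\,\hat x^\top W\hat x$. Then $\hat\lambda$ has regret above $\varepsilon$ at $H$.*

*Proof.* The first hypothesis gives $q_H^\star=0$. With $\xi=\hat x_1/\rho$, the second gives $q_H(\hat\lambda)\ge3\varepsilon[(1-\xi)^2+\xi^2]\ge3\varepsilon/2$. □

In what follows we count the output as one more action, issued in pass $r+1$.

#### A.4.1 Randomized policies

Take

$$n=10k,\quad m=\lceil k/r\rceil,\quad \nu=n-m,\quad W\sim\mathsf W_n(\nu),\quad \Gamma=\frac{20r}{k},\quad \rho=\frac{10^{-3}}{\sqrt{kr}}.$$

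*What the policy can reach.* Let $V_p$ be the span of the queries to $W$ through pass $p$, and let

$$\Gamma_p=\max_{x\in V_p}\,(2x_1-x^\top Wx).$$

With $x^{(p)}$ the maximizer, put $f_p=e_1-Wx^{(p)}$. This vector is orthogonal to $V_p$ and is determined by the history.

Split $V_p^\perp$ into the directions added by pass $p+1$ and the rest. Write $f_p=(f',f'')$, and partition the current residual $R$ of $W$ in the same way. Eliminating the variables in $V_p$ leaves the problem of maximizing $2\langle f',v\rangle-v^\top R_{11}v$. Therefore

$$\Gamma_{p+1}-\Gamma_p=f'^\top R_{11}^{-1}f',\qquad f_{p+1}=f''-R_{21}R_{11}^{-1}f'.$$

Let $t=\dim V_{p+1}\le2k$. We apply Lemma 1 and the inverse Wishart mean, which is $I/(\nu'-b-1)$ for the law $\mathsf W_b(\nu')$ with $\nu'>b+1$. Conditionally on the history,

$$\mathbb E[\Gamma_{p+1}-\Gamma_p]=\frac{\|f'\|^2}{\nu-t-1},\qquad \mathbb E\|f_{p+1}\|^2=\|f''\|^2+\frac{n-t}{\nu-t-1}\|f'\|^2.$$

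Here $\nu-t-1\ge6k$ and $m+1\le3k/r$, so the last fraction is at most $1+1/(2r)$. Hence $\mathbb E\|f_p\|^2\le3$ for $p\le r$, and

$$\mathbb E\,\Gamma_{r+1}\le\frac{3(r+1)}{6k}\le\frac rk.$$

By Markov's inequality, $\Gamma_{r+1}\le\Gamma$ with probability at least $0.95$. Optimizing over multiples of $\hat x\in V_{r+1}$ then gives the second hypothesis of Lemma 4.

*The hidden optimum.* Let $y$ be the projection of $e_1$ onto the uniformly random $m$-dimensional space $\ker W$. Then $y_1=\|y\|^2$ has the law of $\sum_{i\le m}\zeta_i^2/\sum_{i\le n}\zeta_i^2$ for a standard Gaussian $\zeta$.

The numerator falls below $m/1000$ with probability at most $(e/1000)^{m/2}<0.053$. The denominator exceeds $9n$ with probability at most $e^{-2n}$. Thus $\|y\|^2\ge1/(90000r)$ with probability at least $0.94$. In that case $x=\rho y/y_1$ has $\|x\|_1\le\rho\sqrt n/\|y\|\le1$, which is the first hypothesis.

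*The envelope.* Gaussian norm concentration gives $\|W\|\le9n$ with probability at least $1-e^{-n/2}>0.99$. On this event the residual has rank less than $10k$ and norm at most

$$1.08\cdot10^{10}\,\varepsilon kr^2\le0.108\,s_{10k},$$

so $H\in\mathcal V_s$. Condition $W$ on this event. All three events hold with probability at least $0.88$ before conditioning, and hence also after it. Lemma 4 proves Theorem 3(a).

For Theorem 2(b), take $r=k$. Since $10^4k\le T(s,\varepsilon)\le M+1$, we have $M\ge20k$. Also $10^4k\le10k+(s_{10k}/\varepsilon)^{1/3}$, so $\varepsilon\le10^{-11}s_{10k}/k^3$ and Theorem 3(a) applies.

If $\varepsilon\le s_1/(8M)$, then $\|a\|^2=3\varepsilon(M+2/\rho^2)\le s_1/2$, so $\sigma_1(H)\le s_1$. The rank of $H$ is at most $10k$. By interlacing, its other eigenvalues are at most the residual norm. Thus $H$ obeys the envelope. □

#### A.4.2 Deterministic policies

Take $n=64kr$, $\Gamma=2r$, $\rho=1/(6r)$ and $u_0=e_1$. When the policy announces pass $p\le r+1$, form the span of $u_0,\dots,u_{p-1}$ and of the images under $D$ of all queries announced so far. Its dimension is at most $k+r+2\le4k$. Some coordinate vector $e_{i_p}$ therefore has squared projection at most $4k/n$ onto it.

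Let $u_p$ be the normalized component of $e_{i_p}$ orthogonal to that span. Then $\|u_p-e_{i_p}\|^2\le8k/n$. Define

$$W=\sum_{p=1}^{r+1}(u_{p-1}-u_p)(u_{p-1}-u_p)^\top.$$

A query to $W$ in pass $p$ is orthogonal to $u_p,u_{p+1},\dots$, so its response involves only $u_0,\dots,u_p$. The construction is thus consistent with one fixed matrix.

Since $\langle u_{r+1},\hat x\rangle=0$, telescoping and Cauchy–Schwarz give $\hat x_1^2\le(r+1)\hat x^\top W\hat x\le\Gamma\hat x^\top W\hat x$.

Let $Q=[u_0,\dots,u_{r+1}]$ and $F=[e_1,e_{i_1},\dots,e_{i_{r+1}}]$. Then

$$\|Q^\top F-I\|^2\le\|F-Q\|_F^2\le\frac{8k(r+1)}{n}\le\frac14.$$

The vector $x=\rho F(Q^\top F)^{-1}\mathbf 1$ has $\langle u_p,x\rangle=\rho$ for every $p$. So $Wx=0$ and $x_1=\rho$. Also $\|x\|_1\le2\rho(r+2)\le1$, and Lemma 4 applies.

Finally, $\|W\|\le4$. The residual has rank $r+1$ and norm at most $1728\,\varepsilon r^3\le s_{r+1}$, so $H\in\mathcal V_s$. This proves Theorem 3(c). □

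### A.5 Proof of Theorem 3(b)

If $j\ge M/2$, query all coordinates in one pass. Otherwise the policy has three stages. It removes the leading eigenvalues, estimates the remaining seminorm, and uses the estimate as a preconditioner.

#### A.5.1 Removing the leading eigenvalues

We use Theorem 1.2 of Halko et al. (2011), applied to $B^{1/2}$. Let $2\le j\le M/2$, let $Z\in\mathbb R^{M\times2j}$ be standard Gaussian, and let $P$ project onto the range of $B^{1/2}B^pZ$. That theorem states

$$\mathbb E\|(I-P)B^{1/2}\|\le\Big[1+4\sqrt{2M/(j-1)}\Big]^{1/(2p+1)}\sqrt{\sigma_{j+1}(B)}.$$

For $p=\lceil\log M\rceil$ the right side is at most $2\sqrt{s_j}$.

Query $Z,BZ,\dots,B^pZ$ in $p+1$ passes, and from now on let $R$ denote the residual at the end of these passes. By (2),

$$x^\top Rx\le\min_{v\in\operatorname{range}(B^pZ)}\|x-v\|_B^2=\|(I-P)B^{1/2}x\|^2.$$

So $\|R\|\le1600s_j$ with probability at least $0.95$. If $s_j=0$, then $R=0$, and querying a minimizer of the lower program closes the interval. Otherwise divide $K$ by $1600s_j$ and assume $0\preceq R\preceq I$.

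#### A.5.2 Estimating the residual seminorm in one pass

**Lemma 5.** *Let $0\preceq R\preceq I$, let $J\ge1$ be an integer, and put $h=10J2^{-J}$. One pass of $O(J4^J\log M)$ products with $R$ yields a matrix $0\preceq A\preceq I$ such that, with probability at least $0.95$,*

$$\big|\,\|x\|_A-\|x\|_R\,\big|\le h\|x\|_1\qquad\text{for all }x\in\mathbb R^M. \tag{7}$$

*Proof. A tree of nets.* Put $\mathcal N_0=\{0\}$. For $1\le i\le J$, let $\mathcal N_i$ consist of all averages of $4^i$ members of $\{0,\pm e_1,\dots,\pm e_M\}$. Then $|\mathcal N_i|\le(2M+1)^{4^i}$. Any point of the $\ell_1$ ball is the mean of a distribution on that set. An average of $4^i$ independent draws has mean squared error at most $4^{-i}$, so the point lies within $2^{-i}$ of $\mathcal N_i$.

Attach each point of $\mathcal N_{i+1}$ to a nearest point of $\mathcal N_i$. The points of $\mathcal N_J$ are the leaves, and we discard nodes with no leaf below them. Two leaves below the same node of level $i$ are at distance at most $4\cdot2^{-i}$.

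*Comparisons.* Query independent standard Gaussian matrices $Z_0,\dots,Z_{J-1}$, each with $b=\lceil2048\cdot4^J\log(2M+1)\rceil$ columns. The responses determine

$$\psi_i(x,x')=\tfrac1b\big\langle Z_i^\top(x-x'),\,(RZ_i)^\top(x+x')\big\rangle.$$

This function is antisymmetric and has mean $\|x\|_R^2-\|x'\|_R^2$. Say that $x$ *beats* $x'$ at level $i$ if $\psi_i(x,x')\le0$.

Assign a *champion* to each node, working upward. A leaf is its own champion. At a node of level $i$, choose among its children's champions one that reaches every other by at most two wins at level $i$. Such a choice exists in every tournament: after ties are broken, take a vertex with the most wins.

The champions of level $i+1$ are independent of $Z_i$. For fixed $u,v$ and $0<\xi\le1$, polarization and the chi-squared tail bound give

$$\Pr\Big[\big|\tfrac1b\langle Z_i^\top u,Z_i^\top v\rangle-\langle u,v\rangle\big|>\xi\|u\|\|v\|\Big]\le4e^{-b\xi^2/8}.$$

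Apply this with $u=x-x'$, $v=R(x+x')$ and $\xi=2^{i-J-2}$. Since $R^2\preceq R$, we have $\|v\|\le\|x\|_R+\|x'\|_R$. With $\eta=2^{-J}$, we obtain

$$\big|\psi_i(x,x')-\|x\|_R^2+\|x'\|_R^2\big|\le\eta\,(\|x\|_R+\|x'\|_R) \tag{8}$$

whenever $x,x'$ are champions of children of a common node of level $i$. The total failure probability is at most

$$\sum_i4\,|\mathcal N_{i+1}|^2(2M+1)^{-16\cdot4^i}\le\sum_{i\ge0}4\cdot3^{-8\cdot4^i}<0.05.$$

*Summing along a branch.* Assume (8). If $x$ beats $x'$, then $\|x\|_R\le\|x'\|_R+\eta$. Put $\kappa=2J\eta$. For a leaf $x$, let $x^{(i)}$ be the champion of its ancestor at level $i$. Each level loses at most $2\eta$, so $\|x^{(i)}\|_R\le\|x\|_R+\kappa$. Since $0$ is a leaf, the root's champion has $\|x^{(0)}\|_R\le\kappa$.

The computable quantity $f(x)=\sum_{i<J}\psi_i(x^{(i+1)},x^{(i)})$ therefore satisfies

$$\big|f(x)-\|x\|_R^2\big|\le2J\eta(\|x\|_R+\kappa)+\kappa^2=\kappa\|x\|_R+2\kappa^2.$$

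It follows that $\big|\sqrt{f(x)_+}-\|x\|_R\big|\le2\kappa$ at every leaf.

Choose any $0\preceq A\preceq I$ that satisfies these same inequalities at the leaves, and take $A=0$ if there is none. Under (8) there is one, namely $R$. The two seminorms then differ by at most $4\kappa$ on the leaves. Both are $1$-Lipschitz, so they differ by at most $4\kappa+2\eta\le h$ on the $\ell_1$ ball. Homogeneity gives (7). □

#### A.5.3 From the estimate to a certificate

Apply Lemma 5 with $J=\lceil\log_4j\rceil$, using $O(j\log^2M)$ actions, and assume (7). Then $1/M\le h^2\le25$ and $h^2=O(\log^2M/j)$. Define

$$E(v)=2\|v\|_A^2+2h^2\|v\|_1^2,\qquad \omega(z)=3h^2\sum_iz_i\log(Mz_i).$$

On the simplex, $0\le\omega\le3h^2\log M$. By (7),

$$\|v\|_R^2\le E(v)\le4\|v\|_R^2+6h^2\|v\|_1^2. \tag{9}$$

**Lemma 6.** *For any known $g\in\mathbb R^M$, $O(\log M)$ sequential actions find and query a point $z\in\Delta_M$ that minimizes $\langle g+2Kz,\cdot\rangle+\omega$ over $\Delta_M$ to within $M^{-2}$.*

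*Proof.* Let $z^\star$ minimize $F(z)=q_K(z)+\langle g,z\rangle+\omega(z)$ over $\Delta_M$. From any $z_0\in\Delta_M$, iterate

$$z_{i+1}=\operatorname*{arg\,min}_{z\in\Delta_M}\big\{F(z)-\|z-z_i\|_R^2+E(z-z_i)\big\}.$$

The unknown quadratic part cancels, so this is a known convex program once $z_i$ has been queried. By (9), its objective lies between $F$ and $F+E(\cdot-z_i)$.

Put $\epsilon_i=F(z_i)-F(z^\star)$. Optimality of $z^\star$, Pinsker's inequality and (9) give

$$\epsilon_i\ge\|z_i-z^\star\|_R^2+\tfrac32h^2\|z_i-z^\star\|_1^2\ge\tfrac14E(z_i-z^\star).$$

Testing the point $z^\star$ shows that $\epsilon_1\le E(z^\star-z_0)=O(1)$. Testing $z_i+(z^\star-z_i)/8$ shows that

$$\epsilon_{i+1}\le\tfrac78\epsilon_i+\tfrac4{64}\epsilon_i=\tfrac{15}{16}\epsilon_i.$$

Thus $v=z_{i+1}-z_i$ satisfies $\|v\|_1=O\big(\sqrt M\,(15/16)^{i/2}\big)$.

By optimality, for some subgradient $e\in\partial E(v)$, the point $z_{i+1}$ exactly minimizes $\langle g+2Kz_{i+1}+e-2Rv,\cdot\rangle+\omega$ over $\Delta_M$. Moreover, $\|e-2Rv\|_\infty\le(6+4h^2)\|v\|_1$. After $O(\log M)$ steps this is at most $M^{-2}/2$, which proves the claim. □

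Let $\alpha_0=0$, and define $a_t>0$ by $\alpha_t=\alpha_{t-1}+a_t=a_t^2$. Then $\alpha_t\ge t^2/4$. For $t=1,\dots,N$ we choose $z_t\in\Delta_M$ and set

$$x_t=\frac{\alpha_{t-1}x_{t-1}+a_tz_t}{\alpha_t},\qquad g_t=2a_tKx_t=2Kz_t+\frac{2\alpha_{t-1}}{a_t}Kx_{t-1}.$$

The point $x_0$ carries zero weight. The last term is known before $z_t$ is chosen, because $x_{t-1}$ lies in the queried span. Lemma 6 therefore supplies a $z_t$ that minimizes

$$\Psi_t=\Big\langle\sum_{i\le t}g_i,\cdot\Big\rangle+\omega$$

to within $M^{-2}$. Hence $\min\Psi_t\ge\min\Psi_{t-1}+\langle g_t,z_t\rangle-M^{-2}$. Summing over $t$ and using $N/M^2\le h^2$, we get for every $\mu\in\Delta_M$

$$\sum_{t\le N}\langle g_t,z_t-\mu\rangle\le3h^2\log M+h^2. \tag{10}$$

Let $H=K'_{\rm sk}$ be the final completion. Each $x_t$ lies in the queried span, so $Hx_t=Kx_t$. Convexity of $q_H$ gives

$$a_t\big(q_K(x_t)-q_H(\mu)\big)\le\langle g_t,x_t-\mu\rangle,\qquad \alpha_{t-1}\big(q_K(x_t)-q_K(x_{t-1})\big)\le\langle g_t,z_t-x_t\rangle.$$

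Add these two inequalities, sum over $t$, and let $\mu$ minimize $q_H$. By (10),

$$U'_{\rm sk}-L'_{\rm sk}\le q_K(x_N)-q_H(\mu)\le\frac{4h^2(3\log M+1)}{N^2}=O\!\left(\frac{\log^3M}{jN^2}\right).$$

This stage takes $O(N\log M)$ passes of one action each. The two random stages both succeed with probability at least $0.9$. Restoring the scale $1600s_j$ proves Theorem 3(b). □

### A.6 Proof of Corollary 2

A trace budget gives $\sigma_j(B)\le\tau/j$. Taking $j=\min\{M+1,\lceil(\tau/\varepsilon)^{1/4}\rceil\}$ shows that

$$T(\sigma(B),\varepsilon)\le1+2(\tau/\varepsilon)^{1/4}.$$

The first action of Algorithm 1 already gives width at most $\tau$. Together with Theorem 2(a), this gives width $O(\tau/k^4)$ for every $k\ge1$, which is the upper bound in item 1. Running the algorithm for $r$ actions gives the upper bound in item 3. For item 2, apply Theorem 3(b) with $s_j=\tau/j$, with $j$ of order $k/\log^2M$, and with $N$ of order $r/\log M$.

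For the lower bounds in items 1 and 2, apply Theorem 3(a) to the envelope whose first $10k$ entries equal $\tau/(10k)$ and whose other entries vanish. For item 3, apply Theorem 3(c) to the envelope with $r+1$ nonzero entries, each equal to $\tau/(r+1)$. □
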